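# ON THE LOCAL QUADRATIC CONVERGENCE OF NEWTON'S METHOD FOR INTEGRAL EQUATIONS WITH ALMOST EVERY FREE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Urysohn equations $x=y+T(x)$ over a nonatomic measure. The kernel depends continuously, in an integral norm, on the outer variable, but need only be Borel measurable and locally bounded in the unknown. All solutions lie in $y+\mathcal X$ for a Hölder-type space $\mathcal X$. We show that for almost every continuous $y$, in the sense of prevalence, the operator is infinitely differentiable on $y+\mathcal X$, its second derivative is $\omega^\star$-conditioned there, and Newton's method converges locally and quadratically at every solution. The derivatives can be bounded in any prescribed non-quasianalytic class and, in general, in no quasianalytic one. Baire category gives the opposite answer: for a model Hammerstein equation with a $p$-Hölder derivative, the order is exactly $1+p$ for a residual subset of an open set of free terms.

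*2020 Mathematics Subject Classification*: 65J15, 45G10, 47H30, 28C20, 26E10.

*Key words and phrases*: Newton's method, $\omega^\star$-conditioned derivative, Hammerstein equation, prevalence, regularization by noise.

**1. Introduction.** The subject of this paper is the iterative solution of

$$F(x)=x-y-T(x)=0,\qquad T(x)(s)=\int_S k(s,t,x(t))\,d\mu(t), \tag{1.1}$$

where $S$ is a compact metric space and the free term $y$ belongs to $C(S)$. Equations of this form include the integral formulations of many semilinear initial and boundary value problems. The standard tool for solving them is Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

Kantorovich's theory [13] derives quadratic convergence of (1.2) from a bound on $F''$. Ezquerro and Hernández [7] let this bound depend on $\|x\|$. Argyros and Hilout [1] used the $\omega^\star$-condition

$$\|F'(x_0)^{-1}F''(x)\|\le\omega^\star(\|x-x_0\|). \tag{1.3}$$

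The main application in [1] is a Hammerstein equation with the nonlinearity $u^{1+p}+\lambda u^2$. It is posed for $y>0$ and on positive functions, away from the value $u=0$ where the second derivative is infinite. In general, if $\partial_uk$ is only $p$-Hölder, the classical theory gives the order $1+p$. If $\partial_uk$ is only continuous, it gives superlinear convergence. If $\partial_u k$ does not exist, it gives nothing.

The free term does not occur in the formula for $F''$. It does, however, decide where $F''$ is needed, because $T$ takes its values in a space $\mathcal X$ that is compactly embedded in $C(S)$. We therefore ask: *for which free terms does* (1.3) *hold on the affine space $y+\mathcal X$?*

We assume that $\mu$ has no atoms and that $k$ satisfies condition $(\mathcal C_2)$ below, which requires no continuity in $t$ or $u$. The answers are:

(1) For almost every $y$, the operator $F$ is $C^\infty$ on $y+\mathcal X$, and (1.3) holds there whenever $F'(x_0)$ is invertible. Moreover, every solution is regular, and (1.2) converges to it quadratically from nearby points of $y+\mathcal X$.

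(2) If $\partial_uk$ exists, is continuous in $u$ and also satisfies $(\mathcal C_2)$, then for almost every $y$ the ordinary Newton method in $C(S)$ has local R-order at least $2$ at every solution.

(3) Given a positive nonincreasing sequence $(a_i)$, the bounds $A/(a_1\cdots a_n)$ on the $n$th derivatives hold for every such kernel and almost every $y$ if and only if $\sum a_i<\infty$.

(4) For the nonlinearity $|u|^{1+p}+\lambda u^2$ with $0<p<1$ and $0\le\lambda\le1/2$, there is an open set of free terms in which the R-order is at least $2$ almost everywhere, but exactly $1+p$ on a residual set.

In the theory of Newton's method, Ulbrich [17] obtained orders of convergence from bounds on the measure of the set where the solution is near a kink. D. and G. Wachsmuth [18] showed that the signum operator is differentiable, in a weak norm, at functions with transversal zeros. These results impose hypotheses on the solution. Ours concerns almost all data and allows arbitrary singularities of the nonlinearity.

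The closest earlier work is on regularization by noise, from which we take the idea that a rough perturbation averages the nonlinearity; see Davie [5] and Catellier and Gubinelli [3]. Galeati and Gubinelli [8] proved that almost every continuous perturbation of an ordinary differential equation, even one with a distributional drift, produces a smooth flow. Harang and Perkowski [9] constructed Gaussian paths with smooth local times, and [2] treats a two-parameter setting. For a Green kernel on an interval and a nonlinearity independent of $t$, the $C^\infty$ part of (1) could also be deduced from such results. Their proofs use Gaussian estimates and Young-type integration. We use a different, elementary random perturbation, which needs no structure on $S$ and no Hölder continuity of the kernel. To our knowledge, the resulting generality, the criterion (3), and the conclusions about Newton's method are new.

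Section 2 contains the proofs of (1)–(3). Section 3 treats Hammerstein equations and proves (4).

**2. Convergence analysis of Newton's method for almost every free term.** We begin with the hypotheses and notation. The maximum norm is $\|\cdot\|$, and real numbers are identified with constant functions. Put $k_s=k(s,\cdot,\cdot)$ and

$$|h|_R=\int_S\sup_{|u|\le R}|h(t,u)|\,d\mu(t).$$

For a Borel function $h$, the supremum here is universally measurable. We assume:

$(\mathcal C_1)$ $\mu$ is a Borel probability measure on $S$ without atoms.

$(\mathcal C_2)$ $k:S\times S\times\mathbb R\to\mathbb R$ is Borel, and is locally bounded in $u$ for each $(s,t)$. For every $R$ and $s$ we have $|k_s|_R<\infty$, and $|k_{s'}-k_s|_R\to0$ as $s'\to s$.

One statement will also use:

$(\mathcal C_3)$ $k$ is continuously differentiable in $u$, and $\partial_uk$ satisfies $(\mathcal C_2)$.

Fix a metric $\varrho$, inducing the topology of $S$, such that for every $R$

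$$C_R=\sup_s|k_s|_R+\sup_{s\ne s'}\frac{|k_s-k_{s'}|_R}{\varrho(s,s')}<\infty .$$

Under $(\mathcal C_3)$ we require the same of $\partial_uk$. Such a metric always exists: add to the original one the pseudometrics $|k_s-k_{s'}|_R$, $R\in\mathbb N$, and those of $\partial_uk$ if needed, with sufficiently small positive weights.

Let $[z]_\theta$ be the $\theta$-Hölder seminorm for $\varrho$. Let $\mathcal Z$ be the Lipschitz space with the norm $\|z\|+[z]_1$. Let $\mathcal X$ be the closure of $\mathcal Z$ in the Hölder space with the norm $\|z\|_{\mathcal X}=\|z\|+[z]_{1/2}$. Since $[z]_{1/2}^2\le2\|z\|[z]_1$, we have

$$\|z\|_{\mathcal X}\le3\,\|z\|^{1/2}\|z\|_{\mathcal Z}^{1/2}\le 3\|z\|_{\mathcal Z}. \tag{2.1}$$

By the Arzelà–Ascoli theorem, the embeddings $\mathcal Z\subset\mathcal X\subset C(S)$ are compact. In particular, $\mathcal X$ is separable. Moreover,

$$\|T(x)\|_{\mathcal Z}\le C_R\qquad(\|x\|\le R). \tag{2.2}$$

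Thus every solution of (1.1) lies in $y+\mathcal X$. On this affine space $F(y+z)=z-\Psi_y(z)$, where

$$\Psi_y:\mathcal X\to\mathcal X,\qquad\Psi_y(z)=T(y+z).$$

Derivatives of $F$ refer to this restriction unless we say otherwise. A solution $x^\star$ is *regular* if $F'(x^\star)$ is invertible.

Following [4], [11], a subset of $C(S)$ is *shy* if it lies in a universally measurable set $B$ for which some random function $w$ satisfies

$$\mathbb P(y+w\in B)=0\quad\text{for every }y\in C(S).$$

Complements of shy sets are *prevalent*, and "almost every" refers to this notion. Shy sets have empty interior, and countable unions of them are shy. In finite dimensions the same definition gives the Lebesgue null sets.

Two elementary facts will be used repeatedly. First, suppose that $k$ is continuous in $u$. The compact family $\{k_s\}$ then lies in $L^1(\mu;C[-R,R])$, where continuous functions are dense. Hence:

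(2.3) For every $\varepsilon>0$ there is a finite set $\mathcal H\subset C(S\times[-R,R])$ such that each $k_s$ satisfies $|k_s-h|_R\le\varepsilon$ for some $h\in\mathcal H$.

In this case $T:C(S)\to\mathcal X$ is uniformly continuous on bounded sets, by (2.1)–(2.3).

Second, for a smooth map $D$ between Banach spaces and $\tau>0$,

$$\|D^{(n)}(z)\|\le(2/\tau)^n\sup\|D\|+n\tau\sup\|D^{(n+1)}\|, \tag{2.4}$$

where the suprema are over the closed ball of radius $n\tau$ about $z$. Indeed, for unit vectors $v_i$, the mixed difference quotient with steps $\tau v_1,\dots,\tau v_n$ is the mean of $D^{(n)}(z+\tau\sum\theta_iv_i)[v_1,\dots,v_n]$ over $\theta\in[0,1]^n$.

For a sequence of positive numbers $a_i$, write

$$M_0=1,\qquad M_n=(a_1\cdots a_n)^{-1}.$$

Three lemmas precede the main theorems. The first is a variant of [10, Theorem 1.3.5].

LEMMA 2.1. *Let $\sum a_i<\infty$ and $b>0$. There are $A\ge1$ and a $C^\infty$ probability density $\rho$, supported in $[-b,b]$, such that $\|\rho^{(n)}\|_{L^1}\le A\,2^{-n}M_n$ for all $n\ge0$.*

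*Proof.* Put $a_i'=\min\{2a_i,\varepsilon\}$, with $\varepsilon>0$ so small that $\sum a_i'\le b$. Let $\rho$ be the infinite convolution of the uniform distributions on $[-a_i',a_i']$. The derivative of the $i$th factor is a measure of total variation $1/a_i'$. Hence $\rho^{(n)}$ is a measure of total variation at most $(a_1'\cdots a_n')^{-1}$ for every $n$, and so $\rho$ is smooth. Take $A=\prod(2a_i/a_i')$; all but finitely many factors equal $1$. ■

For a smooth probability density $\rho$ supported in $[-1,1]$, put

$$h^\rho(t,u)=\int h(t,u+v)\rho(v)\,dv,$$

and let $T^\rho$ be the operator with the kernel $k_s^\rho$. Derivatives in $u$ can be transferred to $\rho$. Taylor's formula therefore shows that $T^\rho:C(S)\to\mathcal Z$ is $C^\infty$, with

$$\|(T^\rho)^{(n)}(x)\|\le C_{R+1}\|\rho^{(n)}\|_{L^1}\qquad(\|x\|\le R,\ n\ge0). \tag{2.5}$$

The next lemma says that a suitable random shift of the argument imitates this mollification.

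LEMMA 2.2. *Assume $(\mathcal C_1)$ and $(\mathcal C_2)$, and let $k$ be continuous in $u$. Let $\rho$ be a smooth probability density supported in $[-b,b]\subset[-1,1]$, and let $r,\delta>0$. There is a random function $w\in C(S)$, with $\|w\|\le b$, such that for each $x\in C(S)$ with $\|x\|\le r$,*

$$\mathbb P\Big(\sup_{\|z\|_{\mathcal X}\le r}\|T(x+w+z)-T^\rho(x+z)\|>\delta\Big)\le\delta .$$

*Proof.* Put $\varepsilon=\delta/6$ and $R=2r+1$. Take $\mathcal H$ from (2.3), and let $B$ bound its members. These functions are uniformly continuous, and the ball $\|z\|_{\mathcal X}\le r$ is totally bounded in $C(S)$. So this ball has a finite subset $\mathcal N$ such that each $z$ in the ball has a $z'\in\mathcal N$ with

$$|h(t,u+z(t))-h(t,u+z'(t))|\le\varepsilon\qquad(h\in\mathcal H,\ t\in S,\ |u|\le r+1).$$

Replacing $(k_s,z)$ by a suitable $(h,z')\in\mathcal H\times\mathcal N$ changes each of the two integrals in the statement by at most $2\varepsilon$. Neither $\mathcal H$ nor $\mathcal N$ depends on $x$.

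Let $\gamma>0$. Since $\mu$ is regular and has no atoms, there are disjoint compact sets $Q_1,\dots,Q_N$ with

$$\mu(Q_i)\le\gamma,\qquad\mu\Big(S\setminus\bigcup_i Q_i\Big)\le\gamma .$$

Choose continuous functions $\psi_i:S\to[0,1]$ with disjoint supports and $\psi_i=1$ on $Q_i$. Set $w=\sum U_i\psi_i$, where the $U_i$ are independent with density $\rho$.

For $(h,z')\in\mathcal H\times\mathcal N$, the variables

$$Y_i=\int_{Q_i}h(t,x(t)+U_i+z'(t))\,d\mu(t)$$

are independent. They satisfy $|Y_i|\le B\mu(Q_i)$ and

$$\mathbb EY_i=\int_{Q_i}h^\rho(t,x(t)+z'(t))\,d\mu(t).$$

Thus $\sum Y_i$ has variance at most $B^2\gamma$. By Chebyshev's inequality, $|\sum(Y_i-\mathbb EY_i)|\le\varepsilon$ holds for all pairs $(h,z')$ outside an event of probability at most $|\mathcal H|\,|\mathcal N|B^2\gamma/\varepsilon^2$. The complement of $\bigcup Q_i$ contributes at most $2B\gamma$ to the difference of the integrals.

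Choose $\gamma$ so that this probability is at most $\delta$ and $2B\gamma\le\varepsilon$. The total error is then at most $6\varepsilon=\delta$. ■

The third lemma is a measure version of the Sard–Smale theorem [16]; for results of this type see [12]. Fix a sequence $(v_i)$ with dense span in $\mathcal X$ and $\sum\|v_i\|_{\mathcal X}<\infty$. Put $v=\sum V_iv_i$, where the $V_i$ are independent and uniform on $[0,1]$.

LEMMA 2.3. *Let $\Psi:\mathcal X\to\mathcal X$ be $C^1$ and map bounded sets to relatively compact sets. Then, almost surely, $I-\Psi'(z)$ is invertible at every $z$ with $z-\Psi(z)=v$.*

*Proof.* Put $\Phi=I-\Psi$. The operator $\Psi'(z)$ is compact [6], so $\Phi'(z)$ is Fredholm of index $0$. The open sets

$$O_N=\{z:\operatorname{ran}\Phi'(z)+\operatorname{span}(v_1,\dots,v_N)=\mathcal X\}$$

therefore cover $\mathcal X$. Fix $N$ and the values $V_i$ for $i>N$. By the implicit function theorem,

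$$\Big\{(z,\lambda)\in O_N\times\mathbb R^N:\ \Phi(z)=\sum_{i\le N}\lambda_iv_i+\sum_{i>N}V_iv_i\Big\}$$

is a second countable $C^1$ manifold of dimension $N$.

If $\Phi'(z)\zeta=0$ with $\zeta\ne0$, then $(\zeta,0)$ is a tangent vector at $(z,\lambda)$. Hence $\lambda$ is a critical value of the projection onto $\mathbb R^N$. By Sard's theorem, such $\lambda$ form a null set.

The set of sequences $(V_i)$ admitting a nonregular solution in $O_N$ is analytic, hence measurable. By Fubini's theorem it has probability $0$. Now take the union over $N$. ■

We come to the main result on smoothness.

THEOREM 2.4. *Assume $(\mathcal C_1)$ and $(\mathcal C_2)$, and let $\sum a_i<\infty$. There is a prevalent Borel set $\mathcal P\subset C(S)$, with $\mathcal P+\mathcal X=\mathcal P$, that has the following property. For $y\in\mathcal P$ the map $\Psi_y:\mathcal X\to\mathcal X$ is $C^\infty$, and for each $r>0$ there is $A$ such that*

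$$\|\Psi_y^{(n)}(z)\|\le A\,M_n\qquad(n\ge0,\ \|z\|_{\mathcal X}<r). \tag{2.6}$$

*Proof.* In Steps 1 and 2 we assume that $k$ is continuous in $u$, and we let $\mathcal P$ be the set of all $y$ with the stated property. Clearly $\mathcal P+\mathcal X=\mathcal P$.

*Step 1: $\mathcal P$ is Borel.* Let $\mathcal P(r,A)$ consist of those $y$ for which $\Psi_y$ is $C^\infty$ on $\|z\|_{\mathcal X}<r$ and satisfies (2.6). Suppose that $y_m\in\mathcal P(r,A)$ and $y_m\to y$. Then $\Psi_{y_m}\to\Psi_y$ uniformly on this ball. By (2.4), applied to $\Psi_{y_m}-\Psi_{y_l}$, all derivatives converge uniformly on smaller balls. Thus $\mathcal P(r,A)$ is closed, and

$$\mathcal P=\bigcap_{r\in\mathbb N}\bigcup_{A\in\mathbb N}\mathcal P(r,A).$$

*Step 2: $\mathcal P$ is prevalent.* As in Bernstein's inverse approximation theorem, we deduce smoothness from very fast approximation by smooth maps. The following choices do not depend on $y$.

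For $j\ge1$, take $\rho_j$ and $A_j$ from Lemma 2.1 with $b=2^{-j}$. Put $B_j=3C_{2j+3}A_j$, and choose $N_j$ with $(B_j+B_{j+1})2^{-N_j}\le2^{-j}$.

We claim that there is $\varepsilon_j>0$ with the following property. If a smooth map $D$ satisfies, on $\|z\|_{\mathcal X}\le j+1$,

$$\|D(z)\|_{\mathcal X}\le2\varepsilon_j,\qquad\|D^{(n)}(z)\|\le(B_j+B_{j+1})2^{-n}M_n\quad(n\ge0), \tag{2.7}$$

then

$$\|D^{(n)}(z)\|\le2^{-j}M_n\qquad(n\ge0,\ \|z\|_{\mathcal X}\le j). \tag{2.8}$$

For $n\ge N_j$, this follows from the choice of $N_j$. For the finitely many other $n$, use (2.4), taking first $\tau\le1/N_j$ small and then $\varepsilon_j$ small. This proves the claim. We may assume that $\varepsilon_j$ decreases to $0$.

Choose $0<\delta_j\le2^{-j}$ with $3(2C_{2j+3}\delta_j)^{1/2}\le\varepsilon_j$. Let $w_1,w_2,\dots$ be independent, with $w_j$ given by Lemma 2.2 for $\rho=\rho_j$, $b=2^{-j}$, $r=j+1$ and $\delta=\delta_j$. Put $w=\sum w_j$.

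Now fix any $y\in C(S)$. For $j\ge\|y\|$ define

$$\Theta_j(z)=T^{\rho_j}(y+w-w_j+z).$$

Since $\|y+w-w_j\|\le j+1$, (2.1) and (2.5) give

$$\|\Theta_j^{(n)}(z)\|\le B_j2^{-n}M_n\qquad(n\ge0,\ \|z\|_{\mathcal X}\le j+1). \tag{2.9}$$

Condition on all $w_i$ with $i\ne j$, and apply Lemma 2.2 with $x=y+w-w_j$. With probability at least $1-\delta_j$,

$$\|\Psi_{y+w}(z)-\Theta_j(z)\|\le\delta_j\qquad(\|z\|_{\mathcal X}\le j+1).$$

By the Borel–Cantelli lemma, almost surely this holds for all large $j$. Both terms have $\mathcal Z$-norm at most $C_{2j+3}$. So by (2.1) their difference has $\mathcal X$-norm at most $\varepsilon_j$.

It follows that $D_j=\Theta_{j+1}-\Theta_j$ satisfies (2.7), and hence (2.8), for all large $j$. Given $r$, choose $J\ge r$ large enough. On $\|z\|_{\mathcal X}<r$ we have

$$\Psi_{y+w}=\Theta_J+\sum_{j\ge J}D_j,$$

and the series converges uniformly with all its derivatives. By (2.8) and (2.9), estimate (2.6) holds with $A=B_J+1$. Thus $\mathbb P(y+w\in\mathcal P)=1$ for every $y$.

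*Step 3: Borel kernels.* The kernel

$$\tilde k(s,t,u)=\int_0^uk(s,t,v)\,dv$$

is continuous in $u$ and has finite constants $C_R$ for the same metric. Denote its operators by $\tilde T$ and $\tilde\Psi_y$. Apply Steps 1 and 2 to $\tilde k$ and the sequence $(1,a_1,a_2,\dots)$. For $y$ in the resulting set, $z\mapsto\tilde\Psi_y'(z)1$ is smooth and satisfies (2.6). It remains to identify this map with $\Psi_y$.

Let $S_0$ be a countable dense subset of $S$. Fubini's theorem gives

$$\tilde T(x+c)(s)-\tilde T(x)(s)=\int_0^cT(x+c')(s)\,dc' .$$

So it suffices to show, for almost every $y$, that $c\mapsto T(x+c)(s)$ is continuous at $0$ for all $x\in y+\mathcal X$ and $s\in S_0$. The identity then extends from $S_0$ to $S$ by continuity. We use open exceptional sets, as in Davie [5].

Fix $s\in S_0$ and $R,L\in\mathbb N$. Let $h$ be the restriction of $k_s$ to $S\times[-R,R]$, truncated at $\pm L$. By the theorems of Lusin and Tietze, there are continuous functions $h_j$ with $|h_j|\le L$, and open sets $W_j\subset S\times\mathbb R$, such that

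$$\{h\ne h_j\}\subset W_j,\qquad(\mu\otimes du)(W_j)\le4^{-j}.$$

The function $\theta=\sum_j2^j\mathbf 1_{W_j}$ is lower semicontinuous and integrable. Put

$$H(t,u)=\int_0^u\theta(t,v)\,dv,$$

with $H(t,\cdot)=0$ on the null set of those $t$ for which $\theta(t,\cdot)$ is not integrable. This kernel is independent of $s$ and continuous in $u$, so Steps 1 and 2 apply to it.

Let $y$ belong to the resulting set, and let $x\in y+\mathcal X$. The derivative of $c\mapsto\int H(t,x(t)+c)\,d\mu$ is bounded on $[-1,1]$, say by $A$. Lower semicontinuity and Fatou's lemma, applied to the difference quotients, give

$$\int\theta(t,x(t)+c)\,d\mu(t)\le A\qquad(|c|\le1).$$

Consequently, if $\|x\|+1\le R$, then

$$\int|h-h_j|(t,x(t)+c)\,d\mu(t)\le2LA\,2^{-j}\qquad(|c|\le1).$$

Hence $c\mapsto\int h(t,x(t)+c)\,d\mu$ is a uniform limit of continuous functions on $[-1,1]$.

Let $\mathcal P$ be the intersection of the countably many sets obtained for $\tilde k$ and for all triples $(s,R,L)$. It is Borel, prevalent, and invariant under $\mathcal X$. Since $|k_s-h|_R\to0$ as $L\to\infty$, the required continuity holds for every $y\in\mathcal P$. ■

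We can now state the convergence theorem.

THEOREM 2.5. *Assume $(\mathcal C_1)$ and $(\mathcal C_2)$. For almost every $y\in C(S)$ the following statements hold.*

(a) *The map $F:y+\mathcal X\to\mathcal X$ is $C^\infty$. If $x_0\in y+\mathcal X$ and $F'(x_0)$ is invertible, then* (1.3) *holds on all of $y+\mathcal X$, in the norm of $\mathcal X$, with a continuous nondecreasing function $\omega^\star$. If also $\|F'(x_0)^{-1}F(x_0)\|_{\mathcal X}\le\eta$ and $2\eta\,\omega^\star(2\eta)\le1$, then* (1.2) *converges to a solution.*

(b) *Every solution of* (1.1) *is regular, and each ball of $C(S)$ contains only finitely many solutions. If the range of $T$ is bounded in $C(S)$, then the number of solutions is finite and odd.*

(c) *For every solution $x^\star$ there is $K>0$ such that, if $x_0\in y+\mathcal X$ and $\|x_0-x^\star\|_{\mathcal X}\le1/(2K)$, then the iterates* (1.2) *are defined and*

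$$\|x_{n+1}-x^\star\|_{\mathcal X}\le K\|x_n-x^\star\|_{\mathcal X}^2\qquad(n\ge0).$$

(d) *Suppose that $(\mathcal C_3)$ also holds. Then every solution $x^\star$ has a neighbourhood in $C(S)$ such that, for each $x_0$ in it, the ordinary Newton iterates in $C(S)$ are defined and*

$$\|x_n-x^\star\|\le K^{-1}2^{-2^{n-1}}\qquad(n\ge1).$$

*Proof.* Take $\mathcal P$ from Theorem 2.4, with $a_i=2^{-i}$.

(a) For $y\in\mathcal P$ define

$$\omega^\star(r)=\sup_{\|x-x_0\|_{\mathcal X}\le r}\|F'(x_0)^{-1}F''(x)\|.$$

This function is finite and nondecreasing. It is continuous because $F'''$ is bounded on balls. The last assertion is Kantorovich's theorem [13] on the ball of radius $2\eta$.

(b) Let $\mathcal B$ be the set of $y\in\mathcal P$ for which some solution is not regular. By the Fredholm alternative, this means that there are $z,\zeta\in\mathcal X$ with $\zeta\ne0$ such that, for all $s\in S_0$,

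$$z(s)=T(y+z)(s),\qquad\zeta(s)=\lim_{m\to\infty}m\,\big[T(y+z+\zeta/m)-T(y+z)\big](s).$$

These conditions are Borel in $(y,z,\zeta)$. So $\mathcal B$ is analytic, and hence universally measurable.

Let $v$ be the random function of Lemma 2.3. If $y\notin\mathcal P$, then $y+v\notin\mathcal P$. If $y\in\mathcal P$, the equation with free term $y+v$ reads $z-\Psi_y(z)=v$, where $x=y+z$. Lemma 2.3 applies to $\Psi_y$ by (2.2). In both cases $\mathbb P(y+v\in\mathcal B)=0$, so $\mathcal B$ is shy.

From now on let $y\in\mathcal P\setminus\mathcal B$. By the inverse function theorem, the solutions are isolated in $y+\mathcal X$. By (2.2), those in a closed ball of $C(S)$ form a compact subset of $y+\mathcal X$. So there are finitely many of them.

If $T$ has bounded range, then by (2.2) the fixed points of $\sigma\Psi_y$, $0\le\sigma\le1$, are bounded in $\mathcal X$. The Leray–Schauder degree of $I-\Psi_y$ on a large ball is therefore $1$. Each regular solution has index $\pm1$ [6], so their number is odd.

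(c) Put $\beta=\|F'(x^\star)^{-1}\|$. Let $B$ bound $\|F''\|$ on the unit ball about $x^\star$, and put $K=\max\{1,\beta B\}$. If $\|x_n-x^\star\|_{\mathcal X}\le1/(2K)$, the Banach lemma gives $\|F'(x_n)^{-1}\|\le2\beta$. Taylor's formula then gives

$$\|x_{n+1}-x^\star\|_{\mathcal X}\le2\beta\cdot\tfrac12B\|x_n-x^\star\|_{\mathcal X}^2\le K\|x_n-x^\star\|_{\mathcal X}^2 .$$

The assertion follows by induction.

(d) By (2.3) applied to $\partial_uk$, the operator $T$ is $C^1$ on $C(S)$, with

$$(T'(x)\phi)(s)=\int\partial_uk(s,t,x(t))\phi(t)\,d\mu(t).$$

The operators $T'(x):C(S)\to\mathcal Z$ are bounded uniformly for bounded $x$, and $\Psi_y'(z)$ is the restriction of $T'(y+z)$ to $\mathcal X$. The null space of $I-T'(x)$ lies in $\mathcal Z$. Hence, for $x\in y+\mathcal X$, this operator is invertible on $C(S)$ exactly when it is invertible on $\mathcal X$, and the two Newton steps agree.

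In particular, $I-T'(x^\star)$ is invertible on $C(S)$. So $x_1$ is defined for $x_0$ near $x^\star$, and $\|x_1-x^\star\|\to0$ as $\|x_0-x^\star\|\to0$. Furthermore,

$$x_1-x^\star=T(x_0)-T(x^\star)+T'(x_0)(x_1-x_0)$$

stays bounded in $\mathcal Z$. By (2.1), $\|x_1-x^\star\|_{\mathcal X}\to0$. Now apply (c), starting from $x_1$. ■

Both the absence of atoms and the summability of $(a_i)$ are necessary in Theorem 2.4.

PROPOSITION 2.6. *Let $k(s,t,u)=|u|$, let $\mu$ be any Borel probability measure on $S$, and let $y\in C(S)$ be arbitrary.*

(a) *If $\mu$ has an atom, then $\Psi_y$ is not differentiable on all of $\mathcal X$.*

(b) *If $(a_i)$ is nonincreasing and $\sum a_i=\infty$, then there is $r$ for which* (2.6) *holds with no $A$.*

*Proof.* On constants, $\Psi_y$ is the function $\chi(c)=\int|y+c|\,d\mu$. An atom at $t_0$ produces a jump of $\chi'$ at $c=-y(t_0)$. This proves (a).

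For (b), note that $\chi'(c)=\operatorname{sgn}c$ for $|c|>\|y\|$. Suppose that (2.6) holds with $r>\|y\|$. Then $\phi=\chi''$ is smooth, nonzero and compactly supported, and

$$|\phi^{(n)}|\le\frac{AM_2}{a_3\cdots a_{n+2}}\qquad(n\ge0).$$

By the Denjoy–Carleman theorem [15, Theorem 19.11], for nonincreasing $(a_i)$ such a function exists only if $\sum a_i<\infty$. ■

REMARK 2.7.

(a) Theorem 2.4 allows the bounds $A(n!)^\sigma$ for any $\sigma>1$. By Proposition 2.6(b), the analytic bounds $AC^nn!$ cannot be expected in general.

(b) The exceptional set must depend on the kernel. Given $y$, the kernel $|u-y(t)|$ yields $\Psi_y(c)=|c|$.

(c) The constant $K$ depends on $y$, and the theorems make no assertion about any particular free term. By Proposition 2.6(a), the smoothness need not survive when $\mu$ is replaced by a quadrature rule.

**3. Applications.** We turn to Hammerstein equations, beginning with the class considered in [1].

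EXAMPLE 3.1. Let $\mu$ satisfy $(\mathcal C_1)$, and consider

$$x(s)=y(s)+\int_Sg(s,t)\,\mathcal K(t,x(t))\,d\mu(t). \tag{3.1}$$

Suppose that $g$ is Borel and that $s\mapsto g(s,\cdot)$ is continuous into $L^1(\mu)$. Suppose also that $\mathcal K$ is Borel and bounded on bounded sets. Then $(\mathcal C_2)$ holds. This covers Volterra kernels, weakly singular kernels, and the Green kernel

$$G(s,t)=\min\{s,t\}\,(1-\max\{s,t\})\qquad(s,t\in[0,1]).$$

For $g=G$ and Lebesgue measure one can take $\varrho(s,s')=|s-s'|$.

For instance, let $\mathcal K(t,u)=\operatorname{sgn}u$. For almost every $y$, the discontinuous equation (3.1) has a finite, odd number of solutions. Newton's method on $y+\mathcal X$ converges locally and quadratically to each of them.

When the nonlinearity does not depend on $t$, one exceptional set serves for all nonlinearities.

COROLLARY 3.2. *Let $\mu$ and $g$ be as in Example* 3.1, *let $\varrho(s,s')\ge\|g(s,\cdot)-g(s',\cdot)\|_{L^1}$, and let $\sum a_i<\infty$. Almost every $y$ has the following property. For each $r$ there is $A$ such that, for every locally bounded Borel function $f$, the map $\Psi_y$ of the kernel $g(s,t)f(u)$ is $C^\infty$ and*

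$$\|\Psi_y^{(n)}(z)\|\le AM_n\int_{-R}^R|f(c)|\,dc\qquad(n\ge0,\ \|z\|_{\mathcal X}<r,\ R=\|y\|+r).$$

*Consequently, the conclusion of Theorem* 2.5(c) *holds for every such $f$ at every regular solution.*

*Proof.* Apply Theorem 2.4 to $g(s,t)\mathbf 1_{(0,\infty)}(u)$ and the sequence $(1,a_1,a_2,\dots)$. Call the resulting map $\Psi_y^0$.

Let $\nu_s$ be the image of the signed measure $g(s,\cdot)\mu$ under $y+z$. It is supported in $[-R,R]$, and $\nu_s((c,\infty))=\Psi_y^0(z-c)(s)$. Hence $\nu_s$ has the density $c\mapsto[(\Psi_y^0)'(z-c)1](s)$, and

$$\Psi_y(z)=\int_{-R}^Rf(c)\,(\Psi_y^0)'(z-c)1\,dc .$$

Differentiation under the integral sign gives the estimate. The proof of Theorem 2.5(c) then applies unchanged. ■

Finally, we show that "almost every" cannot be replaced by "residual". The R-order [14] of a sequence $x_n\to x^\star$ is

$$\liminf_{n\to\infty}\big(\log(1/\|x_n-x^\star\|)\big)^{1/n}.$$

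Write $G$ also for the integral operator on $C[0,1]$ with the Green kernel, and consider

$$F(x)=x-y-Gf(x)=0 \tag{3.2}$$

for free terms in the open set

$$\mathcal V=\{y\in C[0,1]:\ \|y\|<1/2,\ y(0)<0<y(1)\}.$$

Put $E(u,v)=f(v)-f(u)-f'(u)(v-u)$.

THEOREM 3.3. *Let $f\in C^1(\mathbb R)$ be convex on $[-1,1]$, with $f(0)=f'(0)=0$ and $L=\max_{[-1,1]}|f'|<3$. Suppose that for some $c>0$ and $\kappa>1$,*

$$E(-m,0)\ge c\,m^\kappa\qquad(0\le m\le1). \tag{3.3}$$

*For every $y\in\mathcal V$, Newton's method in $C[0,1]$ started at $x_0=y$ converges to the unique solution $x^\star$ of* (3.2) *in the unit ball. Its R-order is at least $2$ for almost every $y\in\mathcal V$, and at most $\kappa$ for all $y$ in a residual subset of $\mathcal V$.*

*Proof.* We have $\|G\|=1/8$ and $0\le f\le3$ on $[-1,1]$. So $x\mapsto y+Gf(x)$ is a contraction of the closed unit ball into its interior. It follows that $x^\star$ exists, that $x^\star\ge y$, and that $y\mapsto x^\star$ is a homeomorphism of $\mathcal V$ onto the open set

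$$\mathcal W=\{x:\ \|x\|<1,\ x-Gf(x)\in\mathcal V\}.$$

For $s\le t$, direct integration gives

$$\int_0^1G(s,\tau)G(\tau,t)\,d\tau=\tfrac16s(1-t)(2t-t^2-s^2)\le\tfrac16G(s,t),$$

and the case $s\ge t$ follows by symmetry. Let $\|x\|\le1$ and $\phi\ge0$. The $j$th term of the Neumann series for $F'(x)^{-1}G\phi$ is then bounded pointwise by $(L/6)^jG\phi$. Hence

$$F'(x)^{-1}G\phi\ge\gamma\,G\phi,\qquad\gamma=\frac{6-2L}{6-L}>0. \tag{3.4}$$

Put $e_n=x^\star-x_n$. By (1.2),

$$F'(x_n)e_{n+1}=GE(x_n,x^\star),\qquad-F(x_{n+1})=GE(x_n,x_{n+1}), \tag{3.5}$$

and also $-F(x_0)=Gf(y)$. Since $E\ge0$ on $[-1,1]^2$, induction using (3.4) and (3.5) gives

$$y\le x_n\le x_{n+1}\le x^\star .$$

We may pass to the pointwise limit in

$$x_{n+1}=y+G\big[f(x_n)+f'(x_n)(x_{n+1}-x_n)\big].$$

The limit is continuous and solves (3.2), so it equals $x^\star$. The convergence is uniform by Dini's theorem. Theorem 2.5(d) now gives R-order at least $2$ for almost every $y\in\mathcal V$.

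Suppose next that $x^\star$ vanishes on a nondegenerate compact interval $J\subset(0,1)$, and put $m_n=\min_Je_n$. By (3.3), $f>0$ on $[-1,0)$. Since $x^\star(0)<0$ and $e_0=Gf(x^\star)$, we have $m_0>0$.

On $J$ we have $E(x_n,x^\star)=E(-e_n,0)\ge c\,m_n^\kappa$. By (3.4) and (3.5),

$$m_{n+1}\ge\gamma c\Big(\min_{s\in J}\int_JG(s,t)\,dt\Big)m_n^\kappa .$$

Therefore $\|e_n\|\ge\exp(-C\kappa^n)$ for some $C$ and all $n$.

Every $x\in\mathcal W$ changes sign. So for small $\varepsilon>0$ the function $\operatorname{sgn}(x)\max\{|x|-\varepsilon,0\}$ belongs to $\mathcal W$ and vanishes on such an interval. Thus the free terms just considered are dense in $\mathcal V$.

Each $e_n$ depends continuously on $y$. Consequently, for $\kappa'>\kappa$ and $N\in\mathbb N$, the set

$$\{y\in\mathcal V:\ \|e_n\|>\exp(-(\kappa')^n)\text{ for some }n\ge N\}$$

is open and dense in $\mathcal V$. On the intersection of these sets over all $N$ and all rational $\kappa'>\kappa$, the R-order is at most $\kappa$. ■

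EXAMPLE 3.4. Let

$$f(u)=|u|^{1+p}+\lambda u^2,\qquad0<p<1,\quad0\le\lambda\le1/2 .$$

This is the even extension of the nonlinearity in [1], and it includes the case $p=\lambda=1/2$ computed there. We have

$$L=1+p+2\lambda<3,\qquad E(-m,0)=pm^{1+p}+\lambda m^2,$$

so Theorem 3.3 applies with $\kappa=1+p$. Also $E(u,v)\le C|u-v|^{1+p}$ on $[-1,1]^2$, so by (3.5) the R-order is never below $1+p$. It is therefore exactly $1+p$ on a residual subset of $\mathcal V$, and at least $2$ for almost every $y\in\mathcal V$.

EXAMPLE 3.5. Let $f\in C^1(\mathbb R)$ be even, with $f(0)=0$ and $f'(u)=1/\log(e/u)$ for $0<u\le1$. Then $L=1$ and

$$E(-m,0)=\int_0^m\frac{dv}{\log^2(e/v)} .$$

So (3.3) holds for every $\kappa>1$. Intersecting countably many residual sets, we find that the R-order equals $1$ on a residual subset of $\mathcal V$. It is nevertheless at least $2$ for almost every $y\in\mathcal V$.

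**Conclusion.** For integral equations satisfying $(\mathcal C_1)$ and $(\mathcal C_2)$, a bound on the second derivative requires no smoothness of the nonlinearity. It holds on $y+\mathcal X$ for almost every free term $y$, and Newton's method then converges locally and quadratically at every solution. The smoothness obtainable for all such kernels is exactly that of the non-quasianalytic classes. The Hammerstein examples show that the slower classical order can still be exact for free terms that are typical in the sense of Baire.
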